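\documentclass[11pt, oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\indep}{\perp\!\!\!\perp}
\def\inprob{\stackrel{p}{\rightarrow}}
\def\indist{\rightsquigarrow}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{A short proof of efficiency for the projection-based estimator of the probability of causation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing analyses of influence-function-based estimators for the probability of causation (PC) expand a ratio of estimated regressions and bound the resulting terms separately. We give a shorter proof of the main theorem of Cuellar and Kennedy, which states that their estimator of a projection of PC has a second-order dependence on nuisance errors and is asymptotically normal and efficient. We write the correction term of the estimator as a weight times a residual. With the true weight, this term removes the error of the estimated ratio exactly, however poor the outcome regressions are. This one-line identity yields both the rate of convergence and the efficiency bound. The proof uses no expansion of the ratio, no second derivatives, and no differentiability that is uniform in the nuisance functions. We also state a boundedness condition that the original proof uses implicitly, and show that the theorem is false without it.
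\end{abstract}

\section{Introduction}

The probability of causation (PC) measures how likely it is that a person who was exposed, and who then had an outcome, would have been spared without the exposure. For example, a child drinks contaminated water and falls ill, and we ask whether the water was to blame. With exposure $A$, outcome $Y$, covariates $X$, and potential outcomes $Y^a$, it is
\[
PC(x)=P(Y^0=0\mid Y=1,A=1,X=x).
\]
Its identification and its role in law and epidemiology have been studied at length (\cite{tian,dawid}).

\citet{ck} proposed estimating the best approximation to $PC(x)$ within a parametric working model. Their main result (Theorem 3.2 of the arXiv version) says that nuisance errors affect the estimator only through products. The estimator is therefore asymptotically normal and efficient even when the nuisance functions are estimated at slow rates.

Current arguments for such a result have three separate parts: a derivation of the influence function, an expansion of the bias, and a linearization of an estimating equation that contains estimated functions. The contribution of this article is a proof in which one identity, Lemma \ref{lem:identity}, does the work of the first two parts. The third part then amounts to inverting a single nonrandom function. Apart from elementary limit theorems, the only facts we borrow are the equicontinuity of Donsker classes and the usual characterization of efficient estimators.

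We obtain every conclusion of the original theorem. One point needs care. The original proof absorbs several functions into a constant, although the statement does not say that they are bounded. We make this condition explicit and show by example that it cannot be omitted.

Section \ref{sec:background} reviews earlier arguments and states the facts we borrow. Section \ref{sec:main} defines the estimator and gives the results and the example. Section \ref{sec:discussion} discusses what has been simplified. The complete proofs are in the Appendix.

\section{Background}\label{sec:background}

\citet{ck} obtain their influence function from the quotient rule with discrete covariates, and indicate how it could be checked formally. They then split the estimating equation into four terms. The bias term is divided into propensity-score cross terms and a term in the error of the estimated ratio. Another term is handled by a second-order Taylor expansion in the parameter.

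Later work supplies general versions of these steps. \citet[Lemma 3]{kbw} give a result for sample-split estimating equations in the style of \citet[Theorem 5.31]{vdv}. It avoids second derivatives, but it requires differentiability uniformly in the nuisance functions and convergence of the derivative matrix at their estimates. For the conditional risk ratio, \citet{ge} write the bias as cross terms plus a Taylor remainder, and \citet{fuchs} give an exact expression, again as cross terms plus a term in the error of the ratio. These are the calculations closest to ours. \citet{chen} pass from an orthogonal estimating function to an influence function, assuming that the parameter and the nuisance functions are differentiable along submodels.

Our ingredients also have precedents. The residual we use comes from g-estimation of multiplicative models (\cite{robins94,richardson}). A bias equal to a weight error times a regression error is familiar from doubly robust estimation (\cite{rrz,rsr}). Reading an influence function off a second-order remainder is the idea of \citet[Lemma 2]{kbw}, and inverting the population moment condition goes back at least to \citet{huber}. Removing the nuisance error before linearizing in the parameter is already part of the decomposition in \citet{ck}. What we add is the observation that, when the denominator of the ratio is placed in the weight, the whole bias is one product and the whole theorem follows from it.

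We write $Pf=\int f\,dP$ and $\|f\|^2=P|f|^2$, holding any estimated quantities in $f$ fixed, and $\Pn$ denotes a sample average. We use two textbook facts.

\begin{enumerate}
\item \textbf{Equicontinuity} \citep[Lemma 19.24]{vdv}: If random functions $\hat f$ lie in a Donsker class and $\|\hat f-f\|=\op(1)$ for some $f\in L_2(P)$, then $(\Pn-P)(\hat f-f)=\op(n^{-1/2})$.

\item \textbf{Efficiency} \citep[Example 25.16 and Lemma 25.23]{vdv}: The nonparametric efficiency bound is computed from the submodels
\begin{equation}\label{eq:tilt}
dP_t=(1+ts)\,dP,\qquad Ps=0,\quad |s|\le 1,\quad |t|\le 1/2,
\end{equation}
whose scores $s$ span a dense subspace of the mean-zero functions in $L_2(P)$. A mean-zero $\phi\in L_2(P)$ is the efficient influence function of a parameter $\theta$ if $\theta(P_t)=\theta(P)+tP(s\phi)+o(t)$ along each of them. The bound is then $P(\phi\phi^T)$, and any estimator with $\hat\theta-\theta(P)=\Pn\phi+\op(n^{-1/2})$ is regular and attains it.
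\end{enumerate}

\section{Deriving the properties of the estimator}\label{sec:main}

The data are $n$ independent copies of $Z=(X,A,Y)\sim P$, with $A$ and $Y$ binary. The nuisance functions are $\eta=(\pi,\mu_0,\mu_1)$, where
\[
\pi(x)=P(A=1\mid X=x),\qquad \mu_a(x)=\E(Y\mid X=x,A=a).
\]
So that the parameter and the estimator are defined, $0<\pi<1$ and $\mu_1>0$, and the estimates $\hat\eta$ satisfy $0<\hat\pi<1$ and $\hat\mu_1\ne0$. We usually omit the argument $X$. A hat on a function of $\eta$ means that it is evaluated at $\hat\eta$.

\subsection{Identification}

Under positivity, consistency, no unobserved confounding ($Y^0\indep A\mid X$), and monotonicity ($Y^1\ge Y^0$), PC equals
\[
\gamma=1-r,\qquad r=\mu_0/\mu_1
\]
(\cite{tian,ck}). These causal assumptions serve only to interpret $\gamma$. The results below concern the observed data distribution.

\subsection{Motivation for using a weight and a residual}

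The apparent difficulty is that $\gamma$ is nonlinear in the two regressions. However, multiplying the outcomes of the exposed by $r$ gives both groups the same conditional mean $\mu_0$. Multiplying by a wrong value $\hat r$ leaves a difference in means of $(\hat r-r)\mu_1$, which is linear in the error. An inverse-probability-weighted contrast, divided by $\mu_1$, therefore recovers that error exactly. This suggests defining
\begin{equation}\label{eq:WU}
W=\frac{1}{(\pi+A-1)\,\mu_1},\qquad U=r^AY-\mu_0=r^A(Y-\mu_A),
\end{equation}
where $r^0=1$. Note that $\E(U\mid X,A)=0$.

\subsection{Projection}

Fix a working model $g_b=g(X;b)$ with $b\in\mathbb{R}^p$, and a function $w(X)\ge0$. Let $h_b=w\,\partial g_b/\partial b$. The target $\beta$ is the minimizer of $P\{w(\gamma-g_b)^2\}$. It solves $\Psi(\beta)=0$, where
\[
\Psi(b)=P\{h_b(\gamma-g_b)\}.
\]
Following \citet{ck}, we take the solution to be unique for each distribution considered.

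\subsection{The estimator}

The estimating function of \citet{ck} is
\begin{align}
\varphi(Z;b,\eta)&=h_b\left[\frac1{\mu_1}\left\{\frac{\mu_0}{\mu_1}\frac{A(Y-\mu_1)}{\pi}-\frac{(1-A)(Y-\mu_0)}{1-\pi}\right\}+\gamma-g_b\right]\nonumber\\
&=h_b\,(WU+\gamma-g_b).\label{eq:phi}
\end{align}
The second line is checked by setting $A=1$ and then $A=0$. The estimator $\hat\beta$ solves $\Pn\varphi(Z;\hat\beta,\hat\eta)=0$. We abbreviate
\[
\varphi_b=\varphi(\cdot\,;b,\eta),\qquad \varphi=\varphi_\beta,\qquad \hat\varphi=\varphi(\cdot\,;\hat\beta,\hat\eta).
\]
Since $\E(U\mid X,A)=0$, we have $P\varphi_b=\Psi(b)$, and so $P\varphi=0$.

\citet{ck} work under standard regularity conditions on the model. The ones we use are that $g(x;\cdot)$ is continuously differentiable and that $\sup_{b\in\mathcal N}|\varphi_b|$ is integrable for some closed ball $\mathcal N$ centered at $\beta$. Their proof asks for more, namely a dominated second derivative of $\varphi_b$.

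The first result is their Theorem 3.1. We prove it in the Appendix, for arbitrary covariates, because the efficiency claim of the main theorem rests on it.

\begin{theorem}\label{thm:eif}
For each fixed $b$ with $\varphi_b\in L_2(P)$, the parameter $\Psi(b)$ has nonparametric efficient influence function $\varphi_b-\Psi(b)$.
\end{theorem}

\subsection{Asymptotic properties}

Define
\[
R_n=\Big(\|\hat\pi-\pi\|+\|\hat\mu_1-\mu_1\|\Big)\sum_{a=0}^1\|\hat\mu_a-\mu_a\|,
\qquad
K_n=\operatorname*{ess\,sup}_{X,A}\big|h_{\hat\beta}\,W\hat W\,\hat r^A\big|.
\]
In bounding their Term III, \citet{ck} treat $h$, $\hat r$, $1/\hat\pi$, $1/(1-\hat\pi)$, and $1/\hat\mu_1$ as bounded, and absorb them into a constant $c$. Such bounds pass to the limit of a consistent $\hat\eta$, so they imply
\begin{equation}\label{eq:B}
K_n=\Op(1).\tag{B}
\end{equation}
This is the only boundedness we need.

\begin{theorem}\label{thm:main}
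Let \eqref{eq:B} hold, let $\hat\beta\inprob\beta$, and suppose that:
\begin{enumerate}
\item The functions $\hat\varphi$ and $\varphi$ lie in a Donsker class, and $\|\hat\varphi-\varphi\|=\op(1)$.
\item The function $\Psi(b)=P\varphi_b$ is differentiable at $\beta$, with invertible derivative $M$.
\end{enumerate}
Then $|\hat\beta-\beta|=\Op(n^{-1/2}+R_n)$. If in addition
\begin{enumerate}
\item[3.] $R_n=\op(n^{-1/2})$,
\end{enumerate}
then $\hat\beta$ attains the nonparametric efficiency bound $\Sigma=M^{-1}\E(\varphi\varphi^T)(M^T)^{-1}$, with
\[
\sqrt n(\hat\beta-\beta)\indist N(0,\Sigma),
\]
and for each fixed $x$,
\[
\sqrt n\big\{g(x;\hat\beta)-g(x;\beta)\big\}\indist N\left(0,\ \Big(\frac{\partial g(x;\beta)}{\partial\beta}\Big)^T\Sigma\,\frac{\partial g(x;\beta)}{\partial\beta}\right).
\]
\end{theorem}

Conditions 1 and 3 and all the conclusions are those of \citet[Theorem 3.2]{ck}. Condition 2 is weaker than theirs, since it concerns only the true $\eta$.

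The proof also covers unbounded $h$, as arises for a linear model with Gaussian covariates. Suppose that $|h_b|\le H(X)$ on $\mathcal N$ and that \eqref{eq:B} holds with the factor $h_{\hat\beta}$ deleted. Keeping $H$ inside the Cauchy--Schwarz step gives the same theorem, with each norm $\|f\|$ in $R_n$ replaced by $\{P(Hf^2)\}^{1/2}$.

\subsection{Example: Why a bound is needed}

This example, which is not used in the proofs, satisfies all the hypotheses listed in the original statement but violates its conclusions. Let $X$ be uniform on $(0,1)$, with $\pi=\mu_1=1/2$ and $\mu_0=1/4$. Take $g_b=b$ and $w(x)=x^{-1/4}$, so that $\beta=1/2$, $Pw=4/3$, and $Pw^2=2$. Let $\hat\eta=(3/4,0,1/2)$ for $x<n^{-3/5}$, and $\hat\eta=\eta$ elsewhere. Then $\hat\eta$ is consistent and $R_n=n^{-3/5}/16$, so Condition 3 holds. Condition 2 holds uniformly in the nuisance functions, because the mean of \eqref{eq:phi} is always affine in $b$ with slope $-4/3$.

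Put $T=\gamma+WU$ and $D=1-8(1-A)Y-T$. Both are bounded, with $\E(T\mid X)=1/2$ and $\E(D\mid X)=-1/2$. Direct substitution gives $\hat T=T+D\,\mathbf 1(X<n^{-3/5})$ and $\hat\beta=\Pn(w\hat T)/\Pn w$. By Chebyshev's inequality,
\[
\Pn\{w(\hat T-1/2)\}=-\tfrac23\,n^{-9/20}+\Op(n^{-1/2}),
\qquad\text{so}\qquad n^{9/20}(\hat\beta-\beta)\inprob-\tfrac12 .
\]
In particular $\hat\beta\inprob\beta$ and $\|\hat\varphi-\varphi\|=\op(1)$. Since $|\hat T|\le7$, both $\hat\varphi$ and $\varphi$ belong to
\[
\big\{w\,[T-b+D\,\mathbf 1(X<u)]:\ |b|\le7,\ 0\le u\le1\big\}.
\]
Grids in $b$ and $u$ cover this class by $O(\epsilon^{-3})$ brackets of $L_2(P)$ size $\epsilon$. Its bracketing integral is thus finite, which makes it Donsker \citep[Theorem 19.5]{vdv}. Hence Condition 1 holds too, and yet $\hat\beta$ is not $\sqrt n$-consistent.

\section{Discussion}\label{sec:discussion}

We proved the large-sample theorem of \citet{ck} from one identity, used twice. Applied at $P$ with the estimated nuisance functions, it bounds the bias by a single application of Cauchy--Schwarz. The ratio is never expanded, and its error never has to be bounded. Applied along a submodel with the nuisance functions of $P$, it gives the influence function without differentiating any of them. Only the nonrandom function $\Psi$ is linearized, and only to first order, so no theorem on estimating equations with nuisance functions is needed.

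Why does the rate have its asymmetric form? The first factor of $R_n$ measures the error in the weight, which depends on $(\pi,\mu_1)$. The second measures the error in the residual, which depends on $(\mu_0,\mu_1)$. Because $\mu_1$ enters both, knowing the propensity score does not remove the bias, as \citet{ck} observed.

Like the original theorem, ours assumes that $\hat\beta$ is consistent and imposes a Donsker condition. The latter is used only in the last equality of \eqref{eq:moment}.

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:eif}}

We begin with the identity behind both theorems. Conditional expectations given $X$ are sums over the four values of $(A,Y)$, so it needs no integrability conditions.

\begin{lemma}\label{lem:identity}
For any fixed $b$ and any fixed candidate $\hat\eta$,
\[
\E\{\varphi(Z;b,\hat\eta)\mid X\}-h_b(\gamma-g_b)=\E\{h_b(\hat W-W)\hat U\mid X\}.
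\]
\end{lemma}

\begin{proof}
By \eqref{eq:phi} the left side is $h_b\{\E(\hat W\hat U\mid X)-(\gamma-\hat\gamma)\}$, and by \eqref{eq:WU},
\[
\E(W\hat U\mid X)=\frac{\hat r\mu_1-\hat\mu_0}{\mu_1}-\frac{\mu_0-\hat\mu_0}{\mu_1}=\hat r-r=\gamma-\hat\gamma.\qedhere
\]
\end{proof}

Take a submodel \eqref{eq:tilt}, and mark quantities computed under $P_t$ with a subscript $t$. By Bayes' rule, passing from $P$ to $P_t$ multiplies any conditional probability by a factor between $1/\rho$ and $\rho=(1+|t|)/(1-|t|)$. Up to sign, $1/W$ is a product of two conditional probabilities, so
\[
|W_t-W|\le(\rho^2-1)|W|\le16|t|\,|W|.
\]
Lemma \ref{lem:identity}, applied under $P_t$ with $\eta$ as the candidate, gives
\begin{equation}\label{eq:swap}
h_b(\gamma_t-g_b)=\E_t\{\varphi_b+h_b(W_t-W)U\mid X\}.
\end{equation}
The term $h_b(W_t-W)U$ has $L_1(P)$ norm at most $32|t|\,P|\varphi_b|$, because $h_bWU=\varphi_b-\E(\varphi_b\mid X)$. It has mean zero under $P$, because $\E(U\mid X,A)=0$. Integrating \eqref{eq:swap} against $dP_t=(1+ts)\,dP$ therefore gives
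\begin{equation}\label{eq:path}
\big|\Psi_t(b)-\Psi(b)-tP(s\varphi_b)\big|\le32\,t^2\,P|\varphi_b|.
\end{equation}
Since $Ps=0$, the efficient influence function of $\Psi(b)$ is $\varphi_b-\Psi(b)$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

By Condition 2, $M^{-1}\Psi(b)=b-\beta+o(|b-\beta|)$. Hence $|b-\beta|\le2|M^{-1}\Psi(b)|$ near $\beta$, and so
\begin{equation}\label{eq:invert}
b-\beta=M^{-1}\Psi(b)+o(|\Psi(b)|)\qquad\text{as }b\to\beta.
\end{equation}
We evaluate this first at the estimator and then along a submodel.

\medskip\noindent\textbf{I) Rate and normality.}
From \eqref{eq:WU} we have $\E(\hat U\mid X,A)=\hat r^A(\mu_A-\hat\mu_A)$ and
\[
W-\hat W=W\hat W\big\{\mu_1(\hat\pi-\pi)+(\hat\pi+A-1)(\hat\mu_1-\mu_1)\big\}.
\]
So at $b=\hat\beta$, the right side of Lemma \ref{lem:identity} is bounded in norm by
\[
K_n\big(|\hat\pi-\pi|+|\hat\mu_1-\mu_1|\big)\sum_{a=0}^1|\hat\mu_a-\mu_a|.
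\]
On the event $\hat\beta\in\mathcal N$, whose probability tends to one, Cauchy--Schwarz gives $|P\hat\varphi-\Psi(\hat\beta)|\le K_nR_n$. Using $\Pn\hat\varphi=0$, and then equicontinuity with $P\varphi=0$, we obtain
\begin{equation}\label{eq:moment}
\Psi(\hat\beta)=-(\Pn-P)\hat\varphi+\Op(R_n)=-\Pn\varphi+\op(n^{-1/2})+\Op(R_n).
\end{equation}
Now $\Pn\varphi=\Op(n^{-1/2})$ and $\hat\beta\inprob\beta$, so \eqref{eq:invert} yields
\begin{equation}\label{eq:linear}
\hat\beta-\beta=-M^{-1}\Pn\varphi+\op(n^{-1/2})+\Op(R_n).
\end{equation}
This gives the rate. Under Condition 3, the two normal limits follow from the central limit theorem and the delta method.

\medskip\noindent\textbf{II) Efficiency.}
Let $\beta_t$ be the parameter under a submodel \eqref{eq:tilt}. We first check that $\beta_t\to\beta$. The excess risk
\[
L_t(b)=P_t\big[w\{(\gamma_t-g_b)^2-(\gamma_t-g_\beta)^2\}\big]
\]
vanishes at $\beta$ and has gradient $-2\Psi_t$ on $\mathcal N$. (Differentiation under the integral is justified by \eqref{eq:swap} and the integrability of $\sup_{\mathcal N}|\varphi_b|$.) By \eqref{eq:path}, $L_t\to L_0$ uniformly on $\mathcal N$. The minimizers of $L_t$ on this compact ball thus converge to $\beta$, the unique minimizer of $L_0$. For small $t$ they are interior, so they solve $\Psi_t=0$ and equal $\beta_t$.

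Setting $b=\beta_t$ in \eqref{eq:path} and using dominated convergence gives $\Psi(\beta_t)=-tP(s\varphi)+o(t)$. By \eqref{eq:invert},
\[
\beta_t-\beta=-tM^{-1}P(s\varphi)+o(t).
\]
Hence $\beta$ has efficient influence function $-M^{-1}\varphi$, and the efficiency bound is $\Sigma$. Under Condition 3, \eqref{eq:linear} shows that $\hat\beta$ attains it. \qed

\end{document}
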